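# A short proof of strong duality for multiobjective mixed symmetric programs over cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the strong duality theorem of Ahmad and Husain for mixed symmetric programs over cones: under their positive definiteness and linear independence hypotheses, a weakly efficient primal solution is dual feasible and has the same objective value in both programs. The proof uses only first derivatives, and positive definiteness is weakened to a strict local minimum condition. Their theorem also asserts dual weak efficiency under K-preinvexity and K-pseudoinvexity. We show that this last assertion is vacuous when the Wolfe variable $y^1$ is present and can fail when it is absent. We prove it with K-pseudoinvexity replaced by pseudoinvexity of the weighted function.

## 1. Introduction

Symmetric duality goes back to Dorn [1] and to Dantzig et al. [2], and Bazaraa and Goode [3] carried it over to cone constraints. For vector objectives ordered by a cone, Suneja et al. [4] treated a Wolfe type pair and Khurana [5] a Mond–Weir type pair. Ahmad and Husain [6] combined the two in a mixed pair, and their main result is the strong duality theorem [6, Theorem 3.2]. Mixed pairs of higher order have since been studied [7], but we know of no simplification of the proof in [6].

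That proof applies the Fritz John conditions to the primal program, whose constraints contain gradients. The result is a system of ten conditions in six multipliers, involving second derivatives. Several of these conditions are combined into a quadratic identity, from which the multipliers are determined.

We avoid this system by showing that the gradient in the primal program can locally be replaced by an independent variable $p$. If the relaxed program had a better point nearby, minimizing over $y$ would turn $p$, up to a harmless scaling, back into a gradient. This would give a better point of the original program. The relaxed program has only two multipliers, and its optimality condition says that the given point is dual feasible with no duality gap. No Hessian calculation, differentiation with respect to the weights, or complementary slackness condition is needed. The only multiplier rule used is the one for a single inequality, and it is proved in Section 2.

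The ingredients are classical. Rockafellar [8] approached the pair in [2] through conjugate variables, and $p$ is such a variable. Mangasarian [9] used local strict convexity, rather than a Hessian condition, in a converse to Wolfe's duality theorem. Minimizing a linear functional over a compact section is a standard way to produce efficient points [10]. Our contribution is the local relaxation of the mixed program and the resulting proof.

Section 3 proves dual feasibility and equality of the objective values under hypotheses weaker than those of [6]. The last sentence of [6, Theorem 3.2], on weak efficiency for the dual, cannot be proved as printed, because it is false. A corrected form is included in Section 3, and the printed form is examined in Section 4.

## 2. Notations and preliminaries

Inner products are written by juxtaposition, and $Q^*=\{a: aw\ge 0 \text{ for all } w\in Q\}$ is the positive polar of a cone $Q$. Throughout, $K\subset R^l$ is a closed convex pointed cone, $e\in\operatorname{int}K$ is fixed (in [6], $e=(1,\dots,1)$), and
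$$\Lambda=\{\lambda\in K^*:\lambda e=1\}.$$
We use three standard facts: $Q^{**}=Q$ for a closed convex cone $Q$; $K+\operatorname{int}K\subset\operatorname{int}K$; and $\alpha z>0$ whenever $0\ne\alpha\in K^*$ and $z\in\operatorname{int}K$.

For differentiable $\Phi:R^k\to R^l$ and $\gamma:R^k\to R$, a number $c$, and a closed convex cone $Q\subset R^k$, consider

**(P)** K-Minimize $\Phi(w)$ subject to $\gamma(w)\le c,\ w\in Q$.

**Definition 2.1.** A feasible point $\bar w$ is *weakly efficient* if no feasible $w$ satisfies $\Phi(w)\in\Phi(\bar w)-\operatorname{int}K$. It is *locally weakly efficient* if some neighbourhood of $\bar w$ contains no such $w$. For maximization, replace $\Phi$ by $-\Phi$.

**Definition 2.2.** Let $\psi$ be a differentiable map from an open set $S\subset R^k$ to $R^l$, and let $\eta:S\times S\to R^k$. Following [6], call $\psi$ *K-preinvex* with respect to $\eta$ if, for all $x,u\in S$,
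$$\psi(x)-\psi(u)-\nabla\psi(u)\eta(x,u)\in K,$$
and *K-pseudoinvex* with respect to $\eta$ if, for all $x,u\in S$,
$$\nabla\psi(u)\eta(x,u)\notin-\operatorname{int}K\ \Longrightarrow\ \psi(x)-\psi(u)\notin-\operatorname{int}K.$$
For real-valued $\psi$ and the cone $R_+$, the second property is called *pseudoinvexity*.

The next lemma is an elementary case of the Fritz John rule (see [11] for general cone versions).

**Lemma 2.1.** *If $\bar w$ is locally weakly efficient for (P), there is a nonzero pair $(\alpha,\xi)\in K^*\times R_+$ such that $a=\nabla(\alpha\Phi+\xi\gamma)(\bar w)$ satisfies $a\in Q^*$ and $a\bar w=0$.*

**Proof.** The convex set $\{(\nabla\Phi(\bar w)d,\nabla\gamma(\bar w)d):d\in Q-\bar w\}$ misses the open convex cone $-\operatorname{int}(K\times R_+)$. Otherwise the points $\bar w+td$, for small $t>0$, would contradict local weak efficiency. Separating the two sets gives a nonzero $(\alpha,\xi)\in K^*\times R_+$ with $a(w-\bar w)\ge0$ for all $w\in Q$. Replacing $w$ by $w+\bar w$ gives $a\in Q^*$, and taking $w=0$ then gives $a\bar w=0$. □

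## 3. Mixed symmetric dual programs

Write $x=(x^1,x^2)\in R^{n_1}\times R^{n_2}$ and $y=(y^1,y^2)\in R^{m_1}\times R^{m_2}=R^m$, and split other vectors in the same way. Blocks of dimension zero are allowed, as in [6]. Let $C_1,C_2,C_3,C_4$ be closed convex cones in $R^{n_1},R^{n_2},R^{m_1},R^{m_2}$, respectively. Let $f(x^1,y^1)$ and $g(x^2,y^2)$ be differentiable functions with values in $R^l$, and put
$$h(x,y)=f(x^1,y^1)+g(x^2,y^2),\qquad C=C_1\times C_2,\qquad D=C_3\times C_4.$$
The programs of [6], in the variables $(x,y,\lambda)$ and $(u,v,\lambda)$, are as follows.

**(VP)** K-Minimize $F(x,y,p)=h(x,y)+(p^1y^1)e$, where $p=-\nabla_y\lambda h(x,y)$, subject to
$$x\in C,\qquad p\in D^*,\qquad p^2y^2\le0,\qquad\lambda\in\Lambda. \tag{1}$$

**(VD)** K-Maximize $G(u,v,q)=h(u,v)-(q^1u^1)e$, where $q=\nabla_x\lambda h(u,v)$, subject to
$$v\in D,\qquad q\in C^*,\qquad q^2u^2\le0,\qquad\lambda\in\Lambda. \tag{2}$$

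We begin with weak duality, which is needed only for the assertions about efficiency. The argument is the usual one, as in [6], except that hypothesis (ii) is placed on $\lambda g$ instead of $g$.

**Theorem 3.1** (*Weak Duality*). *Suppose that $(x,y,\lambda)$ and $(u,v,\lambda)$ are feasible for (VP) and (VD), respectively, and that*

(i) *$f(\cdot,v^1)$ and $-f(x^1,\cdot)$ are K-preinvex with respect to $\eta_1$ and $\eta_2$, where $\eta_1(x^1,u^1)+u^1\in C_1$ and $\eta_2(v^1,y^1)+y^1\in C_3$;*

(ii) *$\lambda g(\cdot,v^2)$ and $-\lambda g(x^2,\cdot)$ are pseudoinvex with respect to $\eta_3$ and $\eta_4$, where $\eta_3(x^2,u^2)+u^2\in C_2$ and $\eta_4(v^2,y^2)+y^2\in C_4$.*

*Then*
$$F(x,y,p)-G(u,v,q)\notin-\operatorname{int}K. \tag{3}$$

**Proof.** By (2), $q^1\eta_1(x^1,u^1)\ge-q^1u^1$ and $q^2\eta_3(x^2,u^2)\ge-q^2u^2\ge0$. Hence (i) and (ii) give
$$\lambda f(x^1,v^1)\ge\lambda f(u^1,v^1)-q^1u^1,\qquad \lambda g(x^2,v^2)\ge\lambda g(u^2,v^2).$$
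By (1), $p^1\eta_2(v^1,y^1)\ge-p^1y^1$ and $p^2\eta_4(v^2,y^2)\ge-p^2y^2\ge0$. Hence
$$\lambda f(x^1,v^1)\le\lambda f(x^1,y^1)+p^1y^1,\qquad \lambda g(x^2,v^2)\le\lambda g(x^2,y^2).$$
Thus $\lambda G(u,v,q)\le\lambda h(x,v)\le\lambda F(x,y,p)$, which implies (3). □

**Theorem 3.2** (*Strong Duality*). *Suppose that $(\bar x,\bar y,\bar\lambda)$ is weakly efficient for (VP), and put $\bar p=-\nabla_y\bar\lambda h(\bar x,\bar y)$. Assume that*

(a) *$\bar y$ is a strict local minimizer of $y\mapsto\bar\lambda h(\bar x,y)+\bar py$;*

(b) *the $l$ rows of $\nabla_{y^2}g(\bar x^2,\bar y^2)$ are linearly independent.*

*Then $(\bar x,\bar y,\bar\lambda)$ is feasible for (VD), and the two objectives agree at this point.*

*If, in addition, (3) holds between this point and every feasible $(u,v,\bar\lambda)$ of (VD), as it does under (i) and (ii), then the point is weakly efficient for (VD) with $\lambda=\bar\lambda$ fixed.*

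**Remark 3.1.** In [6], $f$ and $g$ are twice differentiable, and $\nabla_{y^1y^1}\bar\lambda f(\bar x^1,\bar y^1)$ and $\nabla_{y^2y^2}\bar\lambda g(\bar x^2,\bar y^2)$ are assumed positive definite. This implies (a), since the function in (a) then has zero gradient and a positive definite, block diagonal Hessian at $\bar y$. Hypothesis (b) is the same as in [6].

**Proof of Theorem 3.2.** Let $p$ vary independently, write $w=(x,y,p)$ and $\bar w=(\bar x,\bar y,\bar p)$, and put $c=\bar p^2\bar y^2\le0$. Consider

**(R)** K-Minimize $F(w)$ subject to $p^2y^2\le c,\ \ w\in Q=C\times R^m\times D^*$.

Call a feasible point $w$ of (R) *improving* if $F(w)\in F(\bar w)-\operatorname{int}K$. Every improving point satisfies $L(w)<L(\bar w)$, where
$$L(w)=\bar\lambda F(w)+p^2y^2=\bar\lambda h(x,y)+py.$$

*Step 1: $\bar w$ is locally weakly efficient for (R).* By (a), there is a closed ball $B$ centred at $\bar y$ such that $L(\bar x,y,\bar p)>L(\bar w)$ for $y\in\partial B$. By (b), $\bar p^2\ne0$. Since $\partial B$ is compact, $(\bar x,\bar p)$ has an open neighbourhood $U$ such that
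$$p^2\neq0\quad\text{and}\quad L(x,y,p)>L(\bar w)\qquad\text{for }(x,p)\in U,\ y\in\partial B. \tag{4}$$

Suppose that $(x,y_0,p)$ is improving, with $(x,p)\in U$ and $y_0\in B$. Choose $y$ to minimize $\bar\lambda F(x,\cdot,p)$ over the nonempty compact set
$$\{z\in B:\ p^2z^2\le c,\ \ F(x,z,p)\in F(x,y_0,p)-K\}.$$
Then $(x,y,p)$ is improving too, so $y\in\operatorname{int}B$ by (4). No $z\in B$ with $p^2z^2\le c$ has $F(x,z,p)\in F(x,y,p)-\operatorname{int}K$, since it would lie in the same compact set and have a smaller value of $\bar\lambda F$. Lemma 2.1, applied in the variable $y$ on the cone $R^m$, therefore gives a nonzero $(\lambda,\tau)\in K^*\times R_+$ with
$$-\nabla_y\lambda h(x,y)=\big((\lambda e)p^1,\ \tau p^2\big).$$
Here $\lambda\ne0$, because $p^2\ne0$. Scale the pair so that $\lambda e=1$. The right side becomes $(p^1,\tau p^2)\in D^*$, and $\tau p^2y^2\le0$. Thus $(x,y,\lambda)$ is feasible for (VP), with objective value $F(x,y,p)\in F(\bar w)-\operatorname{int}K$. This contradicts the weak efficiency of $(\bar x,\bar y,\bar\lambda)$.

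*Step 2: the optimality condition for (R).* By Lemma 2.1, there is a nonzero $(\alpha,\xi)\in K^*\times R_+$ such that the gradient of $\alpha F+\xi p^2y^2$ at $\bar w$ lies in $Q^*=C^*\times\{0\}\times D$ and is orthogonal to $\bar w$. Its $y^2$-component is
$$(\alpha-\xi\bar\lambda)\nabla_{y^2}g(\bar x^2,\bar y^2)=0. \tag{5}$$
By (b), $\alpha=\xi\bar\lambda$. Hence $\xi>0$ and $\alpha F+\xi p^2y^2=\xi L$. Now $\nabla L(\bar w)=(\bar q,0,\bar y)$, where $\bar q=\nabla_x\bar\lambda h(\bar x,\bar y)$, so
$$\bar q\in C^*,\qquad\bar y\in D,\qquad \bar q^1\bar x^1+\bar q^2\bar x^2+\bar p^1\bar y^1+\bar p^2\bar y^2=0. \tag{6}$$
Each of the four products pairs a vector of a cone with a vector of its polar, so all four vanish. Therefore $(\bar x,\bar y,\bar\lambda)$ satisfies (2), and both objectives equal $h(\bar x,\bar y)$.

Finally, (3) says that no feasible $(u,v,\bar\lambda)$ has its dual value in $h(\bar x,\bar y)+\operatorname{int}K$. This is the last assertion. □

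**Theorem 3.3** (*Converse Duality*). *Suppose that $(\bar u,\bar v,\bar\lambda)$ is weakly efficient for (VD), and put $\bar q=\nabla_x\bar\lambda h(\bar u,\bar v)$. Assume that*

(a′) *$\bar u$ is a strict local maximizer of $u\mapsto\bar\lambda h(u,\bar v)-\bar qu$;*

(b′) *the $l$ rows of $\nabla_{x^2}g(\bar u^2,\bar v^2)$ are linearly independent.*

*Then $(\bar u,\bar v,\bar\lambda)$ is feasible for (VP), and the two objectives agree at this point. If (3) holds between every feasible $(x,y,\bar\lambda)$ of (VP) and this point, then it is weakly efficient for (VP) with $\lambda=\bar\lambda$ fixed.*

**Proof.** Apply Theorem 3.2 to $\tilde h(v,u)=-h(u,v)$, with $C$ and $D$ interchanged. This substitution exchanges the two programs and reverses the signs of their objectives. □

## 4. Dual efficiency under K-pseudoinvexity

The last sentence of [6, Theorem 3.2] asserts weak efficiency for (VD) when all feasible pairs satisfy (i) and, in place of (ii),

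(ii′) *$g(\cdot,v^2)$ and $-g(x^2,\cdot)$ are K-pseudoinvex with respect to $\eta_3$ and $\eta_4$, which satisfy the cone conditions in (ii).*

It rests on the weak duality theorem of [6]. At (13) and (14) of that paper, $\lambda z\ge0$ is inferred from $z\notin-\operatorname{int}K$, which is not valid for $l\ge2$. We show that the assertion holds vacuously if $m_1>0$ and can fail if $m_1=0$.

**Theorem 4.1.** *Let $(\bar x,\bar y,\bar\lambda)$ be weakly efficient for (VP) and satisfy (a) and (b). If $m_1>0$, then $-f(\bar x^1,\cdot)$ is not K-preinvex, for any $\eta$, on any open set containing $\bar y^1$. In particular, (i) fails.*

**Proof.** Keep the notation of the proof of Theorem 3.2, and put $w_t=(\bar x,\bar y,(t\bar p^1,\bar p^2))$ for $t>1$. This point is feasible for (R), and $F(w_t)=F(\bar w)$ because $\bar p^1\bar y^1=0$. By Step 1, it is locally weakly efficient when $t$ is close to $1$.

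Apply Lemma 2.1 at $w_t$. The $y^2$-component is again (5), so $\alpha=\xi\bar\lambda$ with $\xi>0$. The $y^1$-component is then $\xi(t-1)\bar p^1=0$. Hence $\nabla_{y^1}\bar\lambda f(\bar x^1,\bar y^1)=-\bar p^1=0$. K-preinvexity would now give $\bar\lambda f(\bar x^1,v^1)\le\bar\lambda f(\bar x^1,\bar y^1)$ for all $v^1$ near $\bar y^1$, contrary to (a). □

**Example 4.1.** Take $n_1=m_1=0$ and $f=0$, a case admitted in [6, Remark 3.1]. Using subscripts for coordinates, let
$$K=R^2_+,\qquad e=(1,1),\qquad C_2=R_+,\qquad C_4=\{y\in R^2:y_1+y_2\ge0\},$$
$$g(x,y)=\big(x+\exp(-y_1),\ -x+\exp(-y_2)\big).$$

At a feasible point of (VP), the nonzero vector $p=(\lambda_1\exp(-y_1),\lambda_2\exp(-y_2))$ lies in $C_4^*=R_+(1,1)$. Thus $py\le0$ forces $y_1+y_2\le0$, and the components of the objective have sum at least $2$. The feasible point $\bar x=0$, $\bar y=(0,0)$, $\bar\lambda=(\frac12,\frac12)$ has value $(1,1)$, so it is weakly efficient. At this point $\nabla_{yy}\bar\lambda g=\frac12I$ and $\nabla_yg=-I$, so the Hessian and independence hypotheses of [6] hold.

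Condition (ii′) holds for all feasible pairs with $\eta_3(x,u)=x-u$ and $\eta_4(v,y)=v-y$. The cone conditions reduce to $x\in C_2$ and $v\in C_4$. The difference $g(x,v)-g(u,v)=(x-u,u-x)$ never lies in $-\operatorname{int}K$. If $g(x,v)-g(x,y)\in\operatorname{int}K$, then $v_i<y_i$ for $i=1,2$, and so $\nabla_yg(x,y)(v-y)\in\operatorname{int}K$.

However, $\nabla_x\bar\lambda g$ vanishes identically, so $u=\frac34$, $v=(\ln2,-\ln2)$ is feasible for (VD) with $\lambda=\bar\lambda$. Its value is $(\frac54,\frac54)$. Hence $(\bar x,\bar y,\bar\lambda)$ is not weakly efficient for (VD), and weak duality also fails under (ii′).

## 5. Conclusion

Under hypotheses (a) and (b), a weakly efficient solution of (VP) is locally weakly efficient for the program (R), in which no gradients occur. Dual feasibility and equality of the objective values are then read off from the first-order condition (6), for functions that need only be differentiable. Weak efficiency for the dual follows whenever weak duality holds. Conditions (i) and (ii) guarantee weak duality, whereas (i) and (ii′) do not.
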